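\documentclass[10pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\soft}{sp}

\title{Learning Restricted Boltzmann Machines\\ with an Exponent Linear in the Latent Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The observed variables of a Restricted Boltzmann Machine (RBM) form a Markov Random Field (MRF), whose graph we want to recover from samples. Let $n$ be the number of observed variables, and suppose that at most $s$ latent variables are adjacent to any one MRF neighborhood. Bresler and Buhai showed that the graph can be recovered in time $\tilde{O}(n^{2^s+1})$. Under the same assumptions, we give an algorithm that runs in time $\tilde{O}(n^{s+1})$. For fixed $s$, its sample complexity is polynomial in the inverse of the minimum potential, where the earlier bound was exponential. We also show that the exponent must be linear in $s$ if sparse parity with noise is hard. For RBMs of bounded width, $s$ can be replaced by the largest rank $r \leq s$ of the weights of an MRF neighborhood, and the exponent $r+1$ is exactly optimal among statistical query algorithms with constant tolerance. Finally, with no assumption on the minimum potential, the algorithm achieves prediction error $\epsilon$ from a number of samples that is polynomial in $1/\epsilon$.
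\end{abstract}

\section{Introduction}

\subsection{Background}

A \textit{Restricted Boltzmann Machine} (RBM) is an Ising model on a bipartite graph in which one side is observed and the other side is latent. Different weights can produce the same law of the observed variables, so the usual goal of learning is to describe that law as a \textit{Markov Random Field} (MRF). The main difficulty is to find the \textit{MRF neighborhood} of each of the $n$ observed variables. Once the neighborhoods are known, estimating the potentials is a low-dimensional regression problem \cite{bkm}.

A latent variable of degree $d$ creates potentials of order up to $d$, and general algorithms for MRFs \cite{hkm,km} therefore learn RBMs in time $\tilde{O}(n^d)$. Here and below, $\tilde{O}$ hides logarithmic factors and factors that depend only on the other parameters of the model. An exponent of order $d$ is believed to be necessary, because RBMs can encode sparse parity with noise \cite{bkm}.

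Faster algorithms are known under three kinds of assumptions. If all interactions are non-negative, time $\tilde{O}(n^2)$ suffices \cite{bkm,goel}. If the width of the RBM is at most $\lambda$, where $\lambda \geq 2$, and neighbors have conditional mutual information at least $\eta$, then Goel, Klivans, and Koehler \cite{gkk} achieve time $n^{O(\lambda \log(\lambda/\eta))}$. The third assumption, which is the subject of this paper, is that the latent variables are sparse. Let $s$ be the largest number of latent variables adjacent to a single MRF neighborhood. Bresler and Buhai \cite{bb} achieve time $\tilde{O}(n^{2^s+1})$, with an exponent that depends on neither the signs nor the sizes of the weights. To our knowledge, this is the best bound known in terms of $s$.

The term $2^s$ counts the configurations of $s$ latent variables. The analysis of \cite{bb} treats these configurations as the components of a general mixture, and its central non-cancellation lemma is shown there to be tight at that level of generality. This leads to the following question:
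\[\text{\emph{How fast must the exponent of $n$ grow with the number of latent variables near a neighborhood?}}\]
We show that the answer is linear growth, where the lower bound assumes the hardness of sparse parity with noise.

\subsection{Contributions}

Our main result, Theorem \ref{thm:algorithm}, is a randomized algorithm that recovers all MRF neighborhoods in total time $\tilde{O}(n^{s+1})$. It uses no assumption beyond those of \cite{bb}, and its exponent is smaller for every $s \geq 1$. For instance, on the family with $s=4$ in Figure 1 of \cite{bb}, the time drops from $\tilde{O}(n^{17})$ to $\tilde{O}(n^5)$. The range in which latent sparsity improves on $\tilde{O}(n^d)$ grows from $s < \log_2(d-1)$ to $s < d-1$. The bound of \cite{gkk} remains incomparable: its exponent does not involve $s$, but it is unbounded even for $s=1$ as the width grows or the interactions weaken.

The sample complexity improves as well. Let $D$, $\alpha$, and $\gamma$ be the maximum degree, the minimum potential, and the width of the MRF. The bound of \cite{bb} is exponential in $\alpha^{-4}$ and doubly exponential in $\gamma D$. Ours is $\log n$ times a polynomial in $1/\alpha$ and $(2e^{2\gamma})^D$. The degree of this polynomial depends only on $s$, although it is large. If the width of the RBM itself is bounded, then the degree in $1/\alpha$ becomes $O(r)$ and the time becomes $\tilde{O}(n^{r+1})$, where $r \leq s$ is the largest rank of the weight matrix restricted to an MRF neighborhood.

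Our second result, Theorem \ref{thm:prediction}, concerns prediction without a lower bound on the potentials. The same algorithm achieves prediction error $\epsilon$ in time $\tilde{O}(n^{s+1})$, with sample complexity polynomial in $1/\epsilon$. The corresponding result of \cite{bb} needs time $\tilde{O}(n^{2^s+1})$ and exponentially many samples.

Our third result, Theorem \ref{thm:parity}, represents a noisy parity on $k$ bits exactly with $\lfloor 3k/2 \rfloor$ latent variables. Time $n^{o(s)}$ is therefore impossible if sparse parity with noise is hard. Unconditionally, statistical query algorithms with constant tolerance need $\Omega(n^{\lfloor 2s/3 \rfloor})$ queries in terms of $s$, and $\Omega(n^{r+1})$ queries in terms of $r$. The second bound matches our exponent. We do not determine the best constant in front of $s$.

\subsection{Overview of structural result}

The approach of \cite{bb} is to look for a small set of neighbors that carries information about a variable $X_u$. We look instead at the dependence of the neighbors \textit{on each other}.

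\begin{theorem}[Informal version of Theorem \ref{thm:structural}]
\label{thm:informal}
Any $s+1$ MRF neighbors of an observed variable $u$ are far from being mutually independent. This remains true after conditioning on any event that involves only observed variables other than $u$ and its neighbors.
\end{theorem}

The reason is linear algebra. The field that the latent variables exert on an observed variable is an affine function of them, so some nontrivial combination of the fields of $s+1$ neighbors is constant. Condition the neighbors to take the signs of the coefficients in this combination. If they were independent, Jensen's inequality would show that the combination has a larger mean than under the opposite signs. This is impossible for a constant.

To use Theorem \ref{thm:informal}, we build for each variable $v$ a short list of variables on which it depends, so that among any $s+1$ neighbors of $u$, one appears in the list of another. A theorem of Chv\'atal and Lov\'asz \cite{cl} then gives at most $s$ neighbors from which all the others are reached by following lists twice. There are only $O(n^s)$ choices for these starting points.

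The obstacle is that long-range correlations can make $v$ depend on almost every variable. We remove such dependence by exposing random variables over several rounds. If $v$ depends on many disjoint sets, then one of them is likely to be exposed, which improves our prediction of $X_v$. This can happen only a bounded number of times. There are too many exposed variables to condition on, so we condition only on the current predictions. Theorem \ref{thm:informal} guarantees that the dependence inside an unexposed neighborhood survives.

Random exposure is inspired by the pinning lemma \cite{montanari,rt}, and repeated improvement of predictors on their level sets is in the spirit of multicalibration \cite{hkrr}. The spin-flip identity in Lemma \ref{lem:flip} is a form of the one behind interaction screening \cite{vmlc}.

\section{Preliminaries and notation}
\label{sec:prelim}

We write $[n] = \{1, \dots, n\}$, $\sigma(z) = 1/(1+e^{-z})$, and $\chi_S(x) = \prod_{i \in S} x_i$. The vector $X_{-i}$ is $X$ without its $i$-th coordinate. We follow the notation of \cite{bb} for the parameters of the model.

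\begin{definition}
A \textnormal{Restricted Boltzmann Machine} with weights $J \in \mathbb{R}^{n \times m}$ and external fields $h \in \mathbb{R}^n$, $g \in \mathbb{R}^m$ is the law of observed variables $X \in \{-1,1\}^n$ and latent variables $Y \in \{-1,1\}^m$ given by
\[\P(X=x, Y=y) \propto \exp(x^T J y + h^T x + g^T y).\]
\end{definition}

Let $J^{(i)}$ be the $i$-th row and $J_j$ the $j$-th column of $J$. Given $Y$, the observed variables are independent, and
\[\P(X_i = x_i \mid Y) = \sigma(2 x_i \theta_i(Y)), \qquad \text{where } \theta_i(y) = J^{(i)} \cdot y + h_i.\]
The \textit{width of the RBM}, $\beta^*$, is the largest of the numbers $\|J^{(i)}\|_1 + |h_i|$ and $\|J_j\|_1 + |g_j|$.

Summing over $y$ gives $\P(X = x) \propto e^{f(x)}$, with
\begin{equation}
\label{eq:f}
f(x) = h \cdot x + \sum_{j=1}^m \ln\big(2\cosh(J_j \cdot x + g_j)\big).
\end{equation}
The \textit{potentials} are the coefficients in the Fourier expansion $f = \sum_S \hat{f}(S) \chi_S$ on $\{-1,1\}^n$. The \textit{MRF neighborhood} $N(u)$ consists of all $i \neq u$ such that $\hat{f}(S) \neq 0$ for some $S \supseteq \{u,i\}$. For $\zeta > 0$, we define $N_\zeta(u) \subseteq N(u)$ in the same way, with the condition $|\hat{f}(S)| \geq \zeta$. Let
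\[D = \max_u |N(u)|, \qquad \alpha = \min\{|\hat{f}(S)| : S \neq \emptyset,\ \hat{f}(S) \neq 0\}, \qquad \gamma = \max_u \sum_{S \ni u} |\hat{f}(S)|.\]
Then $N_\zeta(u) = N(u)$ whenever $\zeta \leq \alpha$. Our two measures of latent sparsity are
\[s = \max_u \big|\{j \in [m] : J_{i,j} \neq 0 \text{ for some } i \in N(u)\}\big|, \qquad r = \max_u \ \dim \operatorname{span}\{J^{(i)} : i \in N(u)\}.\]
The first is the parameter of \cite{bb}, and clearly $r \leq s$. We assume $D \geq 1$, which implies $r \geq 1$. As in \cite{bb}, the algorithm is given the parameters. Upper bounds on $s$, $r$, $D$, $\gamma$, $\beta^*$ and a lower bound on $\alpha$ serve equally well.

The conditional mean of an observed variable is
\[\mu_u(x) := \E[X_u \mid X_{-u} = x_{-u}] = \tanh \ell_u(x), \qquad \text{where } \ell_u(x) = \sum_{S \ni u} \hat{f}(S) \chi_{S \sm \{u\}}(x).\]
It depends only on $x_{N(u)}$. Throughout, $p \in (0,1/2]$ is a lower bound on all the probabilities $\P(X_u = x_u \mid X_{-u} = x_{-u})$. Both $p = \sigma(-2\gamma)$ and $p = \sigma(-2\beta^*)$ are valid choices. By averaging, the same lower bound holds conditionally on any event determined by $X_{-u}$. Since $\tanh' = 1 - \tanh^2$ and $1-(1-2p)^2 \geq 2p$, we have
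\begin{equation}
\label{eq:tanh}
|\tanh a - \tanh b| \geq 2p\,|a-b| \qquad \text{whenever } |\tanh a|, |\tanh b| \leq 1-2p.
\end{equation}

The loss of a function $F: \{-1,1\}^n \to [-1,1]$ as a predictor of $X_v$ is $\cL_v(F) = \E[(X_v - F(X))^2]$. We write $\hat{\cL}_v(F)$ for the corresponding average over a batch of samples. An event or a function is \textit{remote from $u$} if it is determined by the observed variables outside $N(u) \cup \{u\}$. Events that we condition on always have positive probability.

Lastly, we measure the dependence within a set $A \subseteq [n]$, given an event $E$, by
\[\dep(A \mid E) := \sum_{v \in A} \Var_E\Big( \E_E\big[X_v \mid X_{A \sm \{v\}}\big] \Big),\]
where the subscript $E$ refers to the measure $\P(\cdot \mid E)$.

\section{Learning Restricted Boltzmann Machines by random exposure}
\label{sec:algorithm}

The algorithm takes a search size $k \geq 1$, a dependence level $\kappa \in (0,1]$, a potential threshold $\zeta \in (0,1]$, and a failure probability $\omega \in (0,1)$. It uses
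\[\tau = \frac{\kappa}{6(k+1)}, \quad q = \lceil \tau^{-1/2} \rceil, \quad T = \Big\lfloor \frac{D}{\tau} \Big\rfloor + 1, \quad \pi = \frac{1}{4(D+1)T}, \quad L = \lceil \pi^{-k} \ln(4DT) \rceil, \quad R = \Big\lceil \log_2 \frac{3n}{\omega} \Big\rceil,\]
\[\xi = p^{D+2}\zeta^2, \quad M_0 = \left\lceil \frac{8}{\tau^2} \left( (4q+2)^{k+1} + \ln \frac{3RTn^{k+1}}{\omega} \right) \right\rceil, \quad M_1 = \left\lceil \frac{8}{\xi^2} \left( 2^{D+1} + \ln \frac{3n^{D+1}}{\omega} \right) \right\rceil.\]
Let $\Gamma$ be the set of the $2q+1$ multiples of $1/q$ in $[-1,1]$. At any time, each observed variable $v$ is either \textit{free} or \textit{exposed}, and it has a predictor $Z_v$, which is a $\Gamma$-valued function of the exposed variables. We write $Z_B = (Z_i)_{i \in B}$. The steps are as follows, with all ties broken by a fixed rule.

\begin{enumerate}
\item Split $M = TM_0 + M_1$ samples into $T$ batches of size $M_0$ and a final batch of size $M_1$.
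\item Perform $R$ runs, with independent random choices and the same batches. A run starts with every variable free and every $Z_v$ equal to $0$. In round $t = 1, \dots, T$, it does the following with batch $t$.
\begin{enumerate}
\item For each free $v$ and each set $B$ of $k$ other free variables, let $F_{v,B}$ minimize $\hat{\cL}_v$ among the $\Gamma$-valued functions of $(X_B, Z_B, Z_v)$. Call $B$ \textit{useful} for $v$ if $\hat{\cL}_v(F_{v,B}) \leq \hat{\cL}_v(Z_v) - 3\tau$.
\item For each free $v$, greedily collect a family $\mathcal{B}_v$ of pairwise disjoint useful sets, until it is maximal or has $L$ members. The \textit{list} $S_v$ is the union of these sets. Exposed variables have empty lists.
\item For each $Q \subseteq [n]$ with $|Q| \leq k$, let $Q' = Q \cup \bigcup_{v \in Q} S_v$ and $Q'' = Q' \cup \bigcup_{v \in Q'} S_v$. Record each subset of $Q''$ of size at most $D$ as a \textit{candidate}.
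\item Expose each free variable independently with probability $\pi$. For each $v$ that remains free, if some $B \in \mathcal{B}_v$ is now entirely exposed, replace $Z_v$ by the function $F_{v,B}$ computed in (a).
\end{enumerate}
\item For each $u$ and each candidate $C \not\ni u$, let $\hat{\cR}_u(C)$ be the minimum of $\hat{\cL}_v$ with $v=u$, on the final batch, over all $[-1,1]$-valued functions of $X_C$. Among the candidates whose value is within $2\xi$ of the least value, return one of smallest size, $\hat{N}(u)$, together with its minimizer $\hat{F}_u$.
\end{enumerate}

The values of $k$ and $\kappa$ come from our structural result.

\begin{theorem}
\label{thm:structural}
Fix $\zeta \in (0,1]$, and choose $k$ and $\kappa$ in one of the following two ways, where $\beta = \max(\beta^*, 1)$:
\begin{align*}
\textnormal{(a)} \quad & k = s, \qquad \kappa = p^{s+2} \left( \frac{p^{D+1}\zeta}{7\,(s+2)!} \right)^{2(3s+4)^{(s+1)^2+1}}; \\
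\textnormal{(b)} \quad & k = r, \qquad \kappa = p^{r+2} \left( \frac{\sigma(-2\beta)\,\zeta^2}{6(r+1)\beta^2} \right)^2.
\end{align*}
Then, for every observed variable $u$, every $A \subseteq N_\zeta(u)$ with $|A| = k+1$, and every event $E$ remote from $u$,
\[\dep(A \mid E) \geq \kappa.\]
\end{theorem}

The next theorem restates this bound in the form that Step 2(a) tests.

\begin{theorem}
\label{thm:gain}
Let $k$, $\kappa$, $u$, and $A$ be as in Theorem \ref{thm:structural}, and let $(Z_i)_{i \in A}$ be $\Gamma$-valued functions that are remote from $u$. Then there exist $v \in A$ and a $\Gamma$-valued function $F$ of $(X_{A \sm \{v\}}, Z_A)$ such that $\cL_v(F) \leq \cL_v(Z_v) - 5\tau$.
\end{theorem}
\begin{proof}
Let $G_v = \E[X_v \mid X_{A \sm \{v\}}, Z_A]$ and $G'_v = \E[X_v \mid Z_A]$. Every level set of $Z_A$ is remote from $u$. Averaging Theorem \ref{thm:structural} over the level sets gives $\sum_{v \in A} \E[(G_v - G'_v)^2] \geq \kappa$, so some $v$ contributes at least $6\tau$. Since conditional expectations are orthogonal projections,
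\[\cL_v(G_v) = \cL_v(G'_v) - \E[(G_v - G'_v)^2] \leq \cL_v(Z_v) - 6\tau.\]
Let $F$ be $G_v$ rounded to the nearest point of $\Gamma$. Then $\cL_v(F) = \cL_v(G_v) + \E[(F - G_v)^2] \leq \cL_v(G_v) + \tau$.
\end{proof}

We can now state the main theorem. It is proved in Appendix \ref{app:algorithm}.

\begin{theorem}
\label{thm:algorithm}
Fix $\omega \in (0,1)$ and $0 < \zeta \leq \min(\alpha, 1)$. Run the algorithm with either choice of $k$ and $\kappa$ in Theorem \ref{thm:structural}. With probability at least $1-\omega$, it returns $\hat{N}(u) = N(u)$ for all $u$. Its sample complexity and its total running time are bounded as follows.
\begin{enumerate}
\item[\textnormal{(a)}] For choice \textnormal{(a)} with $p = \sigma(-2\gamma)$, let $H = (2e^{2\gamma})^D/\zeta$. For some $c_s = (s+1)^{O(s^2)}$ depending only on $s$,
\[M \leq H^{c_s} \log(n/\omega), \qquad \textnormal{time} \leq H^{c_s D}\, n^{s+1} \log^2(n/\omega).\]
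\item[\textnormal{(b)}] For choice \textnormal{(b)} with $p = \sigma(-2\beta)$, let $H = De^{\beta r}/\zeta$. Then
\[M \leq e^{O(\beta D)} H^{O(r)} \log(n/\omega), \qquad \textnormal{time} \leq H^{O(rD)}\, n^{r+1} \log^2(n/\omega).\]
\end{enumerate}
\end{theorem}

Part (a), like the main theorem of \cite{bb}, places no bound on the weights of the RBM.

\section{Proof outline of structural result}
\label{sec:structural}

This section states the lemmas behind Theorem \ref{thm:structural}. Complete proofs are in Appendix \ref{app:structural}. We work in a class of models that is preserved by conditioning on other observed variables.

\begin{definition}
A \textnormal{logistic mixture} is a pair $(X,Y)$ in which $Y$ has an arbitrary law on a cube $\{-1,1\}^{m'}$ and, given $Y$, the coordinates of $X \in \{-1,1\}^K$ are independent with means $\tanh \theta_i(Y)$, for affine functions $\theta_i$.
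\end{definition}

For a logistic mixture, define $\bar{\varphi}_i$ and $\varphi_i(x)$ by $\tanh \bar{\varphi}_i = \E[X_i]$ and $\tanh \varphi_i(x) = \E[X_i \mid X_{-i} = x_{-i}]$. The \textit{centered fields} and the \textit{defect} are
\[t_i(y) = 2(\theta_i(y) - \bar{\varphi}_i), \qquad \varepsilon = 2 \max_{i,x} |\varphi_i(x) - \bar{\varphi}_i|.\]
The defect is zero exactly when $X_1, \dots, X_K$ are independent. Lemma \ref{lem:flip} shows that it controls an exponential moment of each centered field.

\begin{lemma}
\label{lem:flip}
In a logistic mixture, for every $B \subseteq [K]$, every $i \in B$, and every $x_B$,
\[\E\big[e^{-x_i t_i(Y)} \mid X_B = x_B\big] \leq e^{\varepsilon}.\]
\end{lemma}

Lemma \ref{lem:peel} is a robust form of the equality case of Jensen's inequality. Let $\psi(z) = e^{-z} - 1 + z$. This function increases with $|z|$ on either side of zero and is at least $z^2/3$ on $[-1,1]$. Hence $\psi(z) \geq \min(z^2, 1)/3$ for all $z$.

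\begin{lemma}
\label{lem:peel}
Let $V_1, \dots, V_l$, with $l \leq K$, be finitely supported random variables such that $\E[e^{-V_i}] \leq 1 + \varepsilon'$ for all $i$, where $\varepsilon' \geq 0$. Suppose that $\sum_i b_i V_i \leq 0$ always holds, for some $b_1 \geq \dots \geq b_l > 0$. Then:
\begin{enumerate}
\item[\textnormal{(i)}] $\E[\psi(V_1)] \leq K\varepsilon'$.
\item[\textnormal{(ii)}] If $\psi(V_i) \geq w > 0$ whenever $V_i \neq 0$, then $\P(V_i \neq 0 \text{ for some } i) \leq (1 + K/w)^K \varepsilon'$.
\end{enumerate}
\end{lemma}

Part (i) is enough for Theorem \ref{thm:structural}(b). When the weights are unbounded, conditioning on $X_B$ can nearly freeze some latent variables, and we need part (ii) to control all the fields at once. Its hypothesis asks for a gap between zero and the other values. Lemma \ref{lem:round} creates this gap, using that the latent variables are binary.

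\begin{lemma}
\label{lem:round}
Let $t_1, \dots, t_K$ be affine functions on $\{-1,1\}^{K-1}$. Let $0 < \lambda_0 \leq 1/(14\,(K+1)!)$ and $\lambda_{j+1} = \lambda_j^{3K+1}$. Then there exist $0 \leq j \leq K^2$ and affine functions $\tilde{t}_1, \dots, \tilde{t}_K$ such that, for all $i$ and all $y \in \{-1,1\}^{K-1}$,
\[|t_i(y) - \tilde{t}_i(y)| \leq (K+1)!\,\lambda_{j+1}, \qquad \text{and either } \tilde{t}_i(y) = 0 \text{ or } |\tilde{t}_i(y)| \geq \lambda_j/2.\]
\end{lemma}

Together, the three lemmas show that $K$ variables which each respond to the same $K-1$ latent bits cannot be nearly independent.

\begin{lemma}
\label{lem:mixture}
Consider a logistic mixture with $X \in \{-1,1\}^K$ and $Y \in \{-1,1\}^{K-1}$. Suppose that, for some $\delta \in (0,1]$, we have $\E\big|\tanh \theta_i(Y) - \E[X_i]\big| \geq \delta$ for all $i$. Then
\[\varepsilon \geq \left( \frac{\delta}{14\,(K+1)!} \right)^{(3K+1)^{K^2+1}}.\]
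\end{lemma}

It remains to check that MRF neighbors do respond to the latent variables. This is done in parts (i) and (ii) of Lemma \ref{lem:visible}. Part (iii) is used for Step 3 of the algorithm.

\begin{lemma}
\label{lem:visible}
In an RBM, let $i \in N_\zeta(u)$. Then:
\begin{enumerate}
\item[\textnormal{(i)}] $\E_E|\tanh \theta_i(Y) - c| \geq 2p^{D+1}\zeta$ for every $c \in \mathbb{R}$ and every event $E$ remote from $u$.
\item[\textnormal{(ii)}] $\max_j |J_{i,j}| \geq \zeta/\beta^*$.
\item[\textnormal{(iii)}] $\E[(\mu_u(X) - G(X))^2] \geq 8p^{D+2}\zeta^2$ for every function $G$ that depends on neither $x_u$ nor $x_i$.
\end{enumerate}
\end{lemma}

\section{Prediction without a minimum potential}
\label{sec:prediction}

The potentials contributed by different latent variables can nearly cancel, so $\alpha$ may be tiny even if all the weights are of order one \cite{bb}. In that case one can still ask to predict each variable from the others. No change to the algorithm is needed. Step 2 finds $N_\zeta(u)$ as a candidate for any threshold $\zeta$, and Step 3 competes with the best candidate. The proof is in Appendix \ref{app:prediction}.

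\begin{theorem}
\label{thm:prediction}
Fix $\epsilon, \omega \in (0,1)$. Run the algorithm with $\zeta = \sqrt{\epsilon}/2^D$ and either choice of $k$ and $\kappa$ in Theorem \ref{thm:structural}. For any value of $\alpha$, with probability at least $1 - \omega$, every observed variable $u$ satisfies
\[\E\left[ \left( \P(X_u = 1 \mid X_{-u}) - \frac{1 + \hat{F}_u(X)}{2} \right)^2 \right] \leq \epsilon.\]
The bounds on samples and time in Theorem \ref{thm:algorithm} hold with this value of $\zeta$.
\end{theorem}

Each predictor $\hat{F}_u$ depends on at most $D$ variables. For fixed $s$, the sample complexity is polynomial in $1/\epsilon$.

\section{Tightness of the exponent}
\label{sec:lower}

The exact encoding of noisy parity in \cite{bkm} uses exponentially many latent variables. Symmetric distributions on $k$ bits can be \textit{approximated} with $k^2+1$ latent variables \cite{mcpz}, which is used for lower bounds in \cite{gkk}, and even with $2k+1$ latent variables \cite{ghy}. An approximation does not suffice for structure learning, since its error can introduce small potentials and make $\alpha$ degenerate. We follow the piecewise linear approach of \cite{mcpz,ghy} and remove the error by a fixed point argument. The results of this section are proved in Appendix \ref{app:lower}.

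\begin{theorem}
\label{thm:parity}
Let $S \subseteq [n]$ with $|S| = k \geq 2$, and let $\vartheta > 0$. There is an RBM with $\lfloor 3k/2 \rfloor$ latent variables and width $O(k(k+\vartheta))$ whose observed variables have exactly the law $P_S(x) \propto \exp(\vartheta \chi_S(x))$. This RBM has
\[s \leq \lfloor 3k/2 \rfloor, \qquad r \leq D = k-1, \qquad \alpha = \gamma = \vartheta.\]
\end{theorem}

If $n \in S$, a sample from $P_S$ is a uniform string of $n-1$ bits followed by its parity on $S \sm \{n\}$, flipped with probability $\sigma(-2\vartheta)$. The neighborhood $N(n)$ is the support of this parity. An algorithm with running time $n^{o(s)}$, multiplied by any function of $s$, $D$, $\alpha$, $\gamma$, and $\beta^*$, would thus learn $k$-sparse parities with noise in time $n^{o(k)}$ up to a factor depending on $k$. This is conjectured to be impossible (see \cite{bkm,gkk}).

For \textit{statistical query} algorithms \cite{kearns}, no conjecture is needed. Such an algorithm submits functions $\{-1,1\}^n \to [-1,1]$ and receives their expectations up to an adversarial additive error $\rho$, the tolerance. The standard Fourier argument for parities \cite{kearns,bfjkmr} gives the following.

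\begin{theorem}
\label{thm:sq}
Fix $k \geq 2$ and $\vartheta > 0$. A statistical query algorithm with tolerance $\rho$ that recovers the MRF neighborhoods of each RBM in Theorem \ref{thm:parity} with probability at least $2/3$ needs at least $\rho^2\big(\frac{2}{3}\binom{n}{k} - 1\big)$ queries.
\end{theorem}

Let the tolerance be independent of $n$. Taking $k = \lfloor 2s/3 \rfloor$ gives the lower bound $\Omega(n^{\lfloor 2s/3 \rfloor})$ for $s \geq 3$, and taking $k = r+1$ gives $\Omega(n^{r+1})$. Our algorithm can be run in this model. With choice (b), it uses the samples only to estimate, in total variation, the laws of $\tilde{O}(n^{r+1})$ random vectors. The number of values of each vector and the required accuracy do not depend on $n$, so it suffices to query the probability of each value and take any law consistent with the answers. Hence $r+1$ is the optimal exponent in this model.

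\appendix

\section{Proof of Theorem \ref{thm:structural}}
\label{app:structural}

We prove the lemmas of Section \ref{sec:structural} in order, and then combine them.

\subsection{Proof of Lemma \ref{lem:flip}}

\begin{proof}
Fix $x \in \{-1,1\}^K$, and let $x'$ be $x$ with coordinate $i$ flipped. Since $\sigma(-z) = e^{-z}\sigma(z)$, we have
\[\P(X = x', Y = y) = e^{-2x_i\theta_i(y)}\,\P(X = x, Y = y).\]
Sum over $y$ and divide by $\P(X = x)$ to get
\[\E\big[e^{-2x_i\theta_i(Y)} \mid X = x\big] = \frac{\P(X = x')}{\P(X = x)} = e^{-2x_i\varphi_i(x)}.\]
Multiplying by $e^{2x_i\bar{\varphi}_i}$ gives $\E[e^{-x_i t_i(Y)} \mid X = x] \leq e^{\varepsilon}$. Now average over the coordinates outside $B$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:peel}}

\begin{proof}
Let $E_j$ be the event that $V_1 = \dots = V_j = 0$, and let $P_j = 1 - \P(E_j)$. In particular $P_0 = 0$. On $E_{j-1}$ we have $\sum_{i \geq j} b_i V_i \leq 0$. Because $\psi \geq 0$, on this event
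\[b_j \psi(V_j) \leq \sum_{i \geq j} b_i \psi(V_i) \leq \sum_{i \geq j} b_i (e^{-V_i} - 1).\]
For each $i$,
\[\E\big[(e^{-V_i} - 1)\mathbf{1}_{E_{j-1}}\big] \leq (1 + \varepsilon') - (1 - P_{j-1}) = \varepsilon' + P_{j-1}.\]
Since $b_i \leq b_j$ for $i \geq j$, it follows that
\[\E\big[\psi(V_j)\mathbf{1}_{E_{j-1}}\big] \leq K(\varepsilon' + P_{j-1}).\]
The case $j = 1$ is (i). Under the hypothesis of (ii), the left side is at least $w(P_j - P_{j-1})$. Hence $\varepsilon' + P_j \leq (1 + K/w)(\varepsilon' + P_{j-1})$, and (ii) follows by induction on $j$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
Write $\bar{y} = (1,y) \in \{-1,1\}^K$. These vectors span $\mathbb{R}^K$, and we identify affine functions of $y$ with linear functions of $\bar{y}$. Define
\[W_i^j = \operatorname{span}\{\bar{y} : |t_i(y)| \leq \lambda_j\}.\]
We have $W_i^{j+1} \subseteq W_i^j$, and $\sum_i \dim W_i^j$ is an integer between $0$ and $K^2$. So there is some $j \leq K^2$ with $W_i^{j+1} = W_i^j$ for all $i$.

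Fix this $j$ and any $i$. Choose a basis of $W_i^{j+1}$ among the vectors $\bar{y}$ with $|t_i(y)| \leq \lambda_{j+1}$. Extend it to a basis of $\mathbb{R}^K$ by further vectors of the form $\bar{y}$. Let $e_i$ be the linear function that agrees with $t_i$ on the first part of the basis and vanishes on the second part, and set $\tilde{t}_i = t_i - e_i$.

By Cramer's rule, each coordinate of any $\bar{y}$ in this basis is a ratio of determinants of $K \times K$ sign matrices. The numerator is at most $K!$ in absolute value, and the denominator is a non-zero integer. Therefore
\[|e_i(y)| \leq K \cdot K!\,\lambda_{j+1} \leq (K+1)!\,\lambda_{j+1} \leq \lambda_j/2.\]
The function $\tilde{t}_i$ vanishes on $W_i^{j+1} = W_i^j$. If $\tilde{t}_i(y) \neq 0$, then $\bar{y} \notin W_i^j$, so $|t_i(y)| > \lambda_j$ and $|\tilde{t}_i(y)| \geq \lambda_j/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mixture}}

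\begin{proof}
Apply Lemma \ref{lem:round} to the centered fields, with $\lambda_0 = \delta/(14\,(K+1)!)$. For the resulting $j$, put
\[\lambda = \lambda_j, \qquad \eta = (K+1)!\,\lambda^{3K+1} \leq 1/2.\]
The claim is that $\varepsilon \geq \lambda_{K^2+1}$. Suppose it fails. Then $\varepsilon \leq \lambda_{j+1} \leq \eta$.

\textbf{Step 1: a linear dependence.} The linear parts of $\tilde{t}_1, \dots, \tilde{t}_K$ are $K$ vectors in $\mathbb{R}^{K-1}$. So $\sum_i a_i \tilde{t}_i$ is constant for some $a \neq 0$. Replacing $a$ by $-a$ if needed, we may assume that the constant is at most $0$. Let $B$ be the support of $a$. For $i \in B$, set $x_i = \operatorname{sign}(a_i)$ and $V_i = x_i \tilde{t}_i(Y)$. Then $\sum_{i \in B} |a_i| V_i \leq 0$.

\textbf{Step 2: the fields usually vanish given $X_B = x_B$.} By Lemma \ref{lem:flip},
\[\E\big[e^{-V_i} \mid X_B = x_B\big] \leq e^{\varepsilon + \eta} \leq 1 + 4\eta.\]
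If $V_i \neq 0$, then $|V_i| \geq \lambda/2$, so $\psi(V_i) \geq \lambda^2/12$. Let $\Omega$ be the event that $\tilde{t}_i(Y) = 0$ for all $i \in B$. Order $B$ by decreasing $|a_i|$ and apply Lemma \ref{lem:peel}(ii) under the conditional measure. Since $1/\lambda \geq 13K$, we obtain
\[\P(\Omega^c \mid X_B = x_B) \leq 4\eta\,(1 + 12K/\lambda^2)^K \leq 4\eta\lambda^{-3K}.\]

\textbf{Step 3: removing the conditioning.} Let $\Pi = \prod_{i \in B} \sigma(2x_i\bar{\varphi}_i)$. We use twice that $\ln \sigma$ is $1$-Lipschitz. First, on $\Omega$ we have $|t_i(Y)| \leq \eta$ for all $i \in B$, so $\P(X_B = x_B \mid Y) \leq e^{K\eta}\Pi$ on $\Omega$. Second, given any values of any other coordinates of $X$, the probability that $X_i = x_i$ is an average of numbers of the form $\sigma(2x_i\varphi_i(\cdot))$, and so it is at least $e^{-\varepsilon}\sigma(2x_i\bar{\varphi}_i)$. The chain rule gives $\P(X_B = x_B) \geq e^{-K\eta}\Pi$. By Bayes' rule,
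\[\P(\Omega) \geq e^{-2K\eta}\,\P(\Omega \mid X_B = x_B) \geq 1 - 2K\eta - 4\eta\lambda^{-3K}.\]

Now take any $i \in B$. The quantity $|\tanh \theta_i(Y) - \tanh \bar{\varphi}_i|$ is at most $\eta/2$ on $\Omega$, and it is always at most $2$. Thus
\[\delta \leq \frac{\eta}{2} + 4K\eta + 8\eta\lambda^{-3K} \leq 9\eta\lambda^{-3K} = 9\,(K+1)!\,\lambda \leq \frac{9}{14}\,\delta,\]
which is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:visible}}

\begin{proof}
Choose $S \supseteq \{u,i\}$ with $|\hat{f}(S)| \geq \zeta$. The function $\frac{1}{2}(\ell_u|_{x_i=1} - \ell_u|_{x_i=-1})$ has $\hat{f}(S)$ as a Fourier coefficient. So it has absolute value at least $\zeta$ at some assignment of $N(u) \sm \{i\}$. Let $W$ be the event that $X$ agrees with this assignment. On $W$, the value of $\mu_u(X)$ is determined by $X_i$, and by \eqref{eq:tanh} its two possible values differ by at least $4p\zeta$. Moreover, $\P(W \mid E) \geq p^{D-1}$ for every $E$ remote from $u$, including the sure event.

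(i) Let $E' = W \cap E$. This event involves neither $X_u$ nor $X_i$, and $\P(X_i = 1 \mid E') \in [p, 1-p]$. Conditioning on $X_{-u}$ gives
\[|\Cov_{E'}(X_u, X_i)| = |\Cov_{E'}(\mu_u(X), X_i)| \geq 2p(1-p) \cdot 4p\zeta \geq 4p^2\zeta.\]
Conditioning instead on $(Y, X_{-i})$ gives
\[|\Cov_{E'}(X_u, X_i)| = \big|\E_{E'}\big[(X_u - \E_{E'}[X_u])(\tanh \theta_i(Y) - c)\big]\big| \leq 2\,\E_{E'}|\tanh \theta_i(Y) - c|.\]
Combine the two bounds and multiply by $\P(W \mid E)$.

(ii) Formula \eqref{eq:f} defines a smooth function on $\mathbb{R}^n$. Since $0 \leq (\ln\cosh)'' \leq 1$,
\[|\partial_u \partial_i f| \leq \sum_j |J_{u,j} J_{i,j}| \leq \beta^* \max_j |J_{i,j}|.\]
The function $\frac{1}{4}\sum_{x_u, x_i \in \{-1,1\}} x_u x_i f(x)$ of the remaining coordinates equals the average of $\partial_u \partial_i f$ over $(x_u, x_i) \in [-1,1]^2$, so it obeys the same bound. It has $\hat{f}(S)$ as a Fourier coefficient, which gives $\zeta \leq \beta^* \max_j |J_{i,j}|$.

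(iii) Given $X_{[n] \sm \{u,i\}}$, the function $G$ is constant. Hence
\[\E[(\mu_u(X) - G(X))^2] \geq \E\big[\Var(\mu_u(X) \mid X_{[n] \sm \{u,i\}})\big] \geq \P(W)\,p(1-p)(4p\zeta)^2 \geq 8p^{D+2}\zeta^2. \qedhere\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:structural}]
Let $K = k+1$, and work under $\P(\cdot \mid E)$. The event $E$ is determined by observed variables outside $A$, so it does not change the law of $X_A$ given $Y$. Thus $(X_A, Y)$ is a logistic mixture. Let $\varepsilon$ be its defect, attained at $v \in A$ and $x_A$. By \eqref{eq:tanh}, the conditional mean of $X_v$ given $x_{A \sm \{v\}}$ differs from its mean by at least $p\varepsilon$. The assignment $x_{A \sm \{v\}}$ has probability at least $p^k$. Therefore
\begin{equation}
\label{eq:defect}
\dep(A \mid E) \geq p^{k+2}\varepsilon^2.
\end{equation}

(a) The fields $\theta_i$ with $i \in A$ involve at most $s = K-1$ latent variables in total. Discard the other latent variables, and add constant coordinates if needed so that exactly $K-1$ remain. The result is a logistic mixture with the same defect. By Lemma \ref{lem:visible}(i), Lemma \ref{lem:mixture} applies with $\delta = 2p^{D+1}\zeta$. Substituting its conclusion into \eqref{eq:defect} gives the claim.

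(b) By \eqref{eq:defect}, it suffices to show that $\varepsilon \geq \sigma(-2\beta)\zeta^2/(6K\beta^2)$. We may assume $\varepsilon \leq 1$, so that $e^\varepsilon \leq 1 + 2\varepsilon$. The $r+1$ rows $J^{(i)}$ with $i \in A$ are linearly dependent. Hence there is $a \neq 0$ such that $\sum_{i \in A} a_i t_i$ is a non-positive constant. Let $B$ be the support of $a$, let $x_i = \operatorname{sign}(a_i)$ for $i \in B$, and let $i^*$ maximize $|a_i|$. Lemma \ref{lem:flip} and Lemma \ref{lem:peel}(i), applied to $V_i = x_i t_i(Y)$, give
\[\E_E\big[\psi(V_{i^*}) \mid X_B = x_B\big] \leq 2K\varepsilon.\]
By Lemma \ref{lem:visible}(ii), $|J_{i^*,j}| \geq \zeta/\beta$ for some $j$. Flipping $Y_j$ changes $t_{i^*}(Y)$ by $4|J_{i^*,j}|$. So for each value of $Y_{-j}$, at least one value of $Y_j$ makes $|V_{i^*}| \geq \zeta/\beta$. In the RBM, each value of $Y_j$ has probability at least $\sigma(-2\beta)$ given $(X, Y_{-j})$. Since $\zeta/\beta \leq 1$, the expectation above is at least $\sigma(-2\beta)\zeta^2/(3\beta^2)$, and the bound on $\varepsilon$ follows.
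\end{proof}

\section{Proof of Theorem \ref{thm:algorithm}}
\label{app:algorithm}

The lemmas of this section hold for every $\zeta \in (0,1]$, with $k$ and $\kappa$ as in Theorem \ref{thm:structural}. We first control the sampling error and the random exposures. We then show that $N_\zeta(u)$ is a candidate.

Let $\mathcal{A}$ be the event that both of the following hold:
\begin{itemize}
\item In every run and round, for every pair $(v,B)$ of Step 2(a), each $[-1,1]$-valued function $F$ of $(X_B, Z_B, Z_v)$ satisfies $|\hat{\cL}_v(F) - \cL_v(F)| \leq \tau$.
\item On the final batch, for every $u$ and every $C \not\ni u$ with $|C| \leq D$, each $[-1,1]$-valued function $F$ of $X_C$ satisfies $|\hat{\cL}_u(F) - \cL_u(F)| \leq \xi$.
\end{itemize}

\begin{lemma}
\label{lem:accurate}
$\P(\mathcal{A}) \geq 1 - 2\omega/3$.
\end{lemma}
\begin{proof}
Consider $M'$ independent copies of a random vector with at most $b$ values. Apply Hoeffding's inequality to each of the $2^b$ sets of values. Except with probability $2^b e^{-M'\eta^2/8}$, the empirical law is within $\eta/4$ of the true law in total variation. In that case, every function with values in $[0,4]$ has empirical mean within $\eta$ of its mean.

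Fix a run and a round $t$, and condition on the earlier batches and exposures. This fixes the free variables and the predictors, while batch $t$ still consists of independent samples. There are at most $n^{k+1}$ pairs $(v,B)$, and $(X_v, X_B, Z_v, Z_B)$ takes at most $(4q+2)^{k+1}$ values. By the choice of $M_0$ and a union bound over runs, rounds, and pairs, the first condition fails with probability at most $\omega/3$. For the second condition, there are at most $n^{D+1}$ pairs $(u,C)$, and $(X_u, X_C)$ takes at most $2^{D+1}$ values. By the choice of $M_1$, it also fails with probability at most $\omega/3$.
\end{proof}

Call a free variable $v$ \textit{saturated} in a round if $|\mathcal{B}_v| = L$. Call a run \textit{good for $u$} if:
\begin{itemize}
\item no variable of $N(u) \cup \{u\}$ is ever exposed, and
\item whenever some $v \in N(u)$ is saturated in a round, a member of $\mathcal{B}_v$ is entirely exposed in that round.
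\end{itemize}

\begin{lemma}
\label{lem:good}
With probability at least $1 - \omega/3$, every $u$ has a run that is good for it.
\end{lemma}
\begin{proof}
Fix $u$ and all the samples, so that the runs are independent. In one run, the first condition fails with probability at most $(D+1)T\pi = 1/4$. The family $\mathcal{B}_v$ of a saturated variable consists of $L$ disjoint sets of $k$ free variables, and it is chosen before the exposures of that round. The probability that none of these sets is entirely exposed is $(1 - \pi^k)^L \leq 1/(4DT)$. By a union bound over $v \in N(u)$ and over rounds, the second condition fails with probability at most $1/4$. So all runs fail with probability at most $2^{-R} \leq \omega/(3n)$. Take a union bound over $u$.
\end{proof}

We also need the following result, whose short proof we recall.

\begin{lemma}[Chv\'atal and Lov\'asz \cite{cl}]
\label{lem:cl}
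Every finite loopless directed graph has a set of vertices $Q$ that spans no arc and from which every vertex is reachable by a directed path of length at most two.
\end{lemma}
\begin{proof}
The empty graph is trivial. Otherwise, delete a vertex $v$ and its out-neighbors, and obtain a set $Q_0$ for the remaining graph by induction. If there is an arc from $Q_0$ to $v$, take $Q = Q_0$. If not, take $Q = Q_0 \cup \{v\}$.
\end{proof}

\begin{lemma}
\label{lem:candidate}
Suppose that $\mathcal{A}$ holds and that some run is good for $u$. Then $N_\zeta(u)$ is a candidate.
\end{lemma}
\begin{proof}
Consider that run. On $\mathcal{A}$, each replacement of a predictor $Z_v$ lowers $\cL_v(Z_v)$ by at least $3\tau - 2\tau = \tau$. The loss starts at $1$ and is non-negative, so $Z_v$ is replaced at most $1/\tau$ times. Since the run is good, a variable $v \in N(u)$ has its predictor replaced in every round in which it is saturated. Hence at most $D/\tau < T$ rounds have a saturated variable in $N(u)$. Fix a round that has none.

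By induction on the rounds, each predictor is a function of the exposed variables, so in this run it is remote from $u$. Let $A \subseteq N_\zeta(u)$ have size $k+1$. All its elements are free. Take $v$ and $F$ from Theorem \ref{thm:gain}, and let $B = A \sm \{v\}$. On $\mathcal{A}$,
\[\hat{\cL}_v(F_{v,B}) \leq \hat{\cL}_v(F) \leq \cL_v(F) + \tau \leq \cL_v(Z_v) - 4\tau \leq \hat{\cL}_v(Z_v) - 3\tau,\]
so $B$ is useful for $v$. As $v$ is not saturated, the family $\mathcal{B}_v$ is maximal, and therefore $B$ meets $S_v$.

Form the directed graph on $N_\zeta(u)$ with an arc from $v$ to $i$ whenever $i \in S_v$. We have shown that any $k+1$ vertices span an arc. So the set $Q$ of Lemma \ref{lem:cl} has size at most $k$, and $N_\zeta(u) \subseteq Q''$ in Step 2(c). Since $|N_\zeta(u)| \leq D$, this set is recorded.
\end{proof}

For $C \not\ni u$, let $\cR_u(C) = \cL_u(\E[X_u \mid X_C])$, which is the least loss of a function of $X_C$. On $\mathcal{A}$, we have $|\hat{\cR}_u(C) - \cR_u(C)| \leq \xi$ for all candidates $C \not\ni u$. Also, every $F$ that does not depend on $x_u$ satisfies
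\begin{equation}
\label{eq:excess}
\cL_u(F) = \cL_u(\mu_u) + \E[(F(X) - \mu_u(X))^2].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
\textbf{Correctness.} Since $\zeta \leq \alpha$, we have $N_\zeta(u) = N(u)$. By Lemmas \ref{lem:accurate}, \ref{lem:good}, and \ref{lem:candidate}, with probability at least $1 - \omega$ the event $\mathcal{A}$ holds and every $N(u)$ is a candidate. Assume this, fix $u$, and write $\cR^* = \cL_u(\mu_u) = \cR_u(N(u))$.

Every candidate $C \not\ni u$ has $\hat{\cR}_u(C) \geq \cR^* - \xi$, while $\hat{\cR}_u(N(u)) \leq \cR^* + \xi$. So $N(u)$ is within $2\xi$ of the least value. If $C$ misses an element of $N(u)$, then \eqref{eq:excess} and Lemma \ref{lem:visible}(iii) give $\cR_u(C) \geq \cR^* + 8\xi$. Then $\hat{\cR}_u(C) \geq \cR^* + 7\xi$, which is not within $2\xi$ of the least value. Thus all the candidates that qualify in Step 3 contain $N(u)$, and the smallest is $N(u)$ itself.

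\textbf{Running time.} We store each predictor as the table of its values on the $M$ samples. To compute $F_{v,B}$, group the batch by the value of $(X_B, Z_B, Z_v)$, and round the mean of $X_v$ in each group to $\Gamma$, using $0$ for empty groups. There are at most $M_0$ groups, so this takes $O(kM_0)$ operations. Updating a table takes $O(kM)$ operations. Hence Steps 2(a), 2(b), and 2(d) take $O(kMn^{k+1})$ operations per round.

In Step 2(c) there are at most $2n^k$ sets $Q$, and $|Q''| \leq 3k^3L^2$. So a round records at most $2n^k(4k^3L^2)^D$ candidates. Step 3 spends $O(DM_1)$ operations on each pair $(u,C)$. The total time is
\[O\big((k+D)\,RTM\,(4k^3L^2)^D\,n^{k+1}\big).\]

\textbf{Size of the parameters.} We have $R = O(\log(n/\omega))$. In case (a), $H \geq 2^D$ and $H \geq p^{-D}/\zeta$, so $1/\kappa \leq H^{(s+1)^{O(s^2)}}$. A bound of the same form then holds for each of $1/\tau$, $T$, $L$, $(4q+2)^{s+1}$, and $1/\xi$. In case (b), $p \geq e^{-3\beta}$, so $1/\kappa$, $1/\tau$, $T$, and $1/\pi$ are at most $H^{O(1)}$. Then $L$ and $(4q+2)^{r+1}$ are at most $H^{O(r)}$, and $1/\xi \leq e^{O(\beta D)}H^2$, where $e^{\beta D} \leq H^D$. Substituting into $M = TM_0 + M_1$ and into the total time gives the stated bounds.
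\end{proof}

\section{Proof of Theorem \ref{thm:prediction}}
\label{app:prediction}

\begin{proof}
The bounds on samples and time in Appendix \ref{app:algorithm} did not use $\zeta \leq \alpha$. By Lemmas \ref{lem:accurate}, \ref{lem:good}, and \ref{lem:candidate}, with probability at least $1 - \omega$ the event $\mathcal{A}$ holds and every $N_\zeta(u)$ is a candidate. In that case,
\[\cL_u(\hat{F}_u) \leq \hat{\cR}_u(\hat{N}(u)) + \xi \leq \hat{\cR}_u(N_\zeta(u)) + 3\xi \leq \cR_u(N_\zeta(u)) + 4\xi.\]
Let $\ell'_u$ be obtained from $\ell_u$ by deleting the monomials that involve a variable outside $N_\zeta(u)$. At most $2^D$ monomials are deleted, and each has a coefficient smaller than $\zeta$ in absolute value. So $|\tanh \ell'_u - \mu_u| \leq 2^D\zeta = \sqrt{\epsilon}$ everywhere. By \eqref{eq:excess}, $\cR_u(N_\zeta(u)) \leq \cL_u(\mu_u) + \epsilon$. Using \eqref{eq:excess} again,
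\[\E[(\hat{F}_u(X) - \mu_u(X))^2] \leq \epsilon + 4\xi \leq 2\epsilon.\]
Since $\P(X_u = 1 \mid X_{-u}) = (1 + \mu_u(X))/2$, the prediction error is a quarter of the left side.
\end{proof}

\section{Proofs of Theorems \ref{thm:parity} and \ref{thm:sq}}
\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
Variables outside $S$ get no edges and no external field, so we may assume $S = [k] = [n]$. Let $\soft(z) = \ln(1 + e^z)$ and $z_+ = \max(z,0)$. Then
\[\soft(z) = z/2 + \ln(2\cosh(z/2)), \qquad 0 \leq \soft(z) - z_+ \leq \ln 2.\]
By \eqref{eq:f}, if $a_0, \dots, a_m$ are affine functions, then $a_0(x) + \sum_{j=1}^m \soft(a_j(x))$ is, up to a constant, the log-probability of $x$ in an RBM with $m$ latent variables.

Let $z_j = (1 + x_j)/2$ and $t = \sum_j z_j \in \{0, \dots, k\}$. The target is $\Phi(t) = \vartheta(-1)^{k-t}$. Set $\Lambda = 2\vartheta + 2k$. For $c \in [0, 4\Lambda]^{k-1}$, with the convention $c_k = 0$, define
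\[G_c = \sum_{j=1}^k \soft\big(\Lambda(kz_j - t)\big) + \sum_{l=1}^{\lfloor k/2 \rfloor} \soft\big(c_{2l-1}(t - 2l + 1) + c_{2l}(t - 2l)\big).\]
This has $m = \lfloor 3k/2 \rfloor$ terms. The first sum equals $t \soft(\Lambda(k-t)) + (k-t)\soft(-\Lambda t)$, so $G_c$ is a function of $t$ alone.

Suppose we replace each $\soft(z)$ by $z_+$. The first sum becomes $\Lambda t(k-t)$. For integer $t$, the numbers $t - 2l + 1$ and $t - 2l$ never have opposite signs, so the second sum becomes $\sum_{i=1}^{k-1} c_i (t-i)_+$. Therefore
\[G_c(t) = \Lambda t(k-t) + \sum_{i=1}^{k-1} c_i (t-i)_+ + e_c(t), \qquad 0 \leq e_c(t) \leq m \ln 2,\]
where $e_c(t)$ is continuous in $c$. Write $\Delta G(i) = G(i+1) - 2G(i) + G(i-1)$. For $1 \leq i \leq k-1$,
\[\Delta G_c(i) = -2\Lambda + c_i + \Delta e_c(i), \qquad |\Delta e_c(i)| \leq 3k, \qquad |\Delta \Phi(i)| = 4\vartheta.\]
Since $4\vartheta + 3k \leq 2\Lambda$, the continuous map
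\[c \longmapsto \big(2\Lambda + \Delta\Phi(i) - \Delta e_c(i)\big)_{i=1}^{k-1}\]
sends $[0, 4\Lambda]^{k-1}$ into itself. By Brouwer's theorem it has a fixed point $c$, and there $\Delta G_c = \Delta\Phi$. So $a_0 = \Phi - G_c$ is affine in $t$, and hence in $x$. This gives the exact representation $\Phi = a_0 + G_c$.

For the width, the argument of the $j$-th term in the first sum has coefficient $O(\Lambda k)$ on $x_j$ and $O(\Lambda)$ on each other variable. The arguments in the second sum have coefficients $O(\Lambda)$ and constant terms $O(\Lambda k)$. The slope of $a_0$ in $t$ is at most $2\vartheta + |G_c(1) - G_c(0)| = O(\Lambda k)$ in absolute value. Hence $\beta^* = O(\Lambda k)$. Finally, the only non-constant potential is $\hat{f}(S) = \vartheta$, and we always have $s \leq m$ and $r \leq D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
We have $P_S(x) = 2^{-n}(1 + \tanh(\vartheta)\chi_S(x))$. So the mean of a query $\phi$ under $P_S$ differs from its uniform mean by $\tanh(\vartheta)\hat{\phi}(S)$. By Parseval's identity, this difference exceeds $\rho$ in absolute value for at most $\rho^{-2}$ sets $S$.

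Let the oracle answer with the uniform mean whenever that answer is valid. Fix the randomness of an algorithm that makes at most $b$ queries, and consider its execution when all answers are uniform means. This is its actual execution for all but at most $b\rho^{-2}$ sets $S$, and its output is correct for at most one $S$. For a uniformly random $S$ of size $k$, the success probability is therefore at most $(b\rho^{-2} + 1)/\binom{n}{k}$. This must be at least $2/3$, which gives the bound.
\end{proof}

\end{document}
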